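\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\res}{\Sigma^{\mathrm{res}}}
\newcommand{\Sopt}{S^{\mathrm{opt}}}
\newcommand{\Eres}{\mathcal E^{\mathrm{res}}}
\newcommand{\Eopt}{\mathcal E^{\mathrm{opt}}}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\done}{\hfill$\blacksquare$\par\vspace{2mm}}

\begin{document}

\title{\bf Graphical Lasso and Thresholding: Short Proofs of the Equivalence and the Closed-form Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphical Lasso (GL) estimates a sparse inverse covariance matrix by solving a penalized log-determinant problem. Fattahi and Sojoudi gave conditions under which the GL selects the same graph as thresholding the sample covariance matrix. They also found a formula that solves the GL exactly when this graph is acyclic, and approximately when its cycles are long. This paper gives short, self-contained proofs of these results. The equivalence follows by writing the objective as a sum of two terms with a common minimizer, without strong duality, subgradients or an auxiliary optimization problem. The exact and approximate formulas both follow from one identity on rooted trees. For graphs with cycles, a breadth-first search tree replaces the sum over all simple paths used in the original argument. The proofs also give more: the closed-form results need no positive-definiteness hypothesis, and the number of simple paths in the error bound, which can be exponential in the dimension, is replaced by a constant.
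\end{abstract}

\section{Introduction}

Data sets with many more variables than samples can be analyzed only under some structural assumption, and sparsity is a common choice. For Gaussian data, the zeros of the inverse covariance matrix mark the pairs of variables that are conditionally independent. Graphical Lasso (GL) looks for these zeros by adding an $l_1$ penalty to the negative log-likelihood~\cite{Yuan07,Banerjee08,Friedman08}. Solving this problem is costly in high dimensions, whereas discarding the small entries of the sample covariance matrix takes one pass over that matrix.

The two methods are closely related. Their graphs always have the same connected components~\cite{Witten11,Mazumder12}, and the paper~\cite{Sojoudi16} gives conditions, in terms of the solution of the GL, under which they have the same edges. The main theorem of Fattahi and Sojoudi~\cite{FS} gives such conditions in terms of the data alone. Three companion theorems in~\cite{FS} provide exact and approximate closed-form solutions. Later work treats chordal graphs~\cite{FZS} and weighted penalties~\cite{ZFS}, and computes the solution by maximum determinant completion.

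In this paper, we reprove these four theorems in full, keeping their numbers from the arXiv version of~\cite{FS}. The simplifications are as follows.
\begin{itemize}
\item {\bf Equivalence (Theorem~\ref{thm:equiv}).} The original proof is a case check resting on three lemmas: a strong duality argument for matrix completion, the optimality (KKT) conditions quoted from~\cite{Sojoudi16}, and a reduction to a normalized problem with weighted penalties. We use the same candidate solution but none of the three lemmas. The only analytic fact needed is that $t-\log t$ is smallest at $t=1$.
\item {\bf Acyclic graphs (Theorems~\ref{thm:post} and~\ref{thm:tree}).} The original proof has separate arguments for the inverse of a path-product matrix, for its positive-definiteness and for its sign-consistency. Here all three come from Lemma~\ref{lem:tree}, the only lemma of the paper.
\item {\bf Graphs with cycles (Theorem~\ref{thm:approx}).} This is the longest proof in~\cite{FS}. It sums over all simple paths and, with three further lemmas, estimates the resulting errors in the inverse, on the edges and on the non-edges. We keep only the paths shorter than half the girth. The last two errors are then zero, and the first is read off from Lemma~\ref{lem:tree}.
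\end{itemize}

Several ingredients are known. Our splitting of the objective is a direct form of weak duality for the dual problem of~\cite{Banerjee08}. The inverse of the path-product matrix of a tree is classical, both for decomposable models~\cite{Lauritzen96} and for distance matrices~\cite{Bapat06,Choudhury19}, and the matrix $K$ below is known as the Bethe Hessian~\cite{Saade16}. Cutting a sparse graph down to a tree-shaped neighborhood is a standard device~\cite{Dembo10}. Shortest paths and half the girth also appear in the estimates of~\cite{FS}. The change made here is to use the truncated trees as the certificate itself. No result from these works is assumed in the proofs.

Section~\ref{sec:form} sets up the problem, Section~\ref{sec:main} contains the results, Section~\ref{sec:num} works out two examples, and Section~\ref{sec:con} concludes. Theorem~\ref{thm:equiv} and Lemma~\ref{lem:tree} are proved where they are stated, and the other proofs are in the Appendix.

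\vspace{2mm}
{\bf Notations:} We write $\mathbb S^d$ for the real symmetric $d\times d$ matrices, $I_d$ for the identity, and $\mathbf e_j$ for its $j^{\text{th}}$ column. The relation $H\succ0$ means that $H$ is positive-definite. We set $\|H\|_{1,\mathrm{off}}=\sum_{i\ne j}|H_{ij}|$ and $\|H\|_{\max}=\max_{i\neq j}|H_{ij}|$. A minimum over the empty set is $+\infty$.

\begin{definition}
The {\bf support graph} $\supp(H)$ of $H\in\mathbb S^d$ has vertices $1,\dots,d$ and an undirected edge $(i,j)$ whenever $i\ne j$ and $H_{ij}\neq0$. A {\bf completion} of $H$ is a symmetric matrix that agrees with $H$ on the diagonal and on these edges.
\end{definition}

\section{Problem Formulation}\label{sec:form}

We begin with the unpenalized objective. For $W\succ0$ and $S\succ0$, let $\mu_1,\dots,\mu_d>0$ be the eigenvalues of $W^{1/2}SW^{1/2}$. Then
\[
g_W(S):=-\log\det(S)+\tr(WS)=\log\det(W)+\sum_{l=1}^d(\mu_l-\log\mu_l).
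\]
Since $t-\log t$ attains its minimum only at $t=1$,
\begin{equation}\label{eq:g}
\text{$W^{-1}$ is the unique minimizer of $g_W$.}
\end{equation}

Now fix a positive-semidefinite sample covariance matrix $\Sigma\in\mathbb S^d$ with positive diagonal entries, and a number $\lambda>0$. The two methods to be compared are the following.
\begin{itemize}
\item {\bf Graphical Lasso:} Return $\supp(\Sopt)$, where $\Sopt$ solves
\begin{equation}\label{eq:GL}
\min_{S\succ0}\ f(S):=-\log\det(S)+\tr(\Sigma S)+\lambda\|S\|_{1,\mathrm{off}}.
\end{equation}
\item {\bf Thresholding:} Return the graph $\G$ whose edges are the pairs $i\neq j$ with $|\Sigma_{ij}|>\lambda$.
\end{itemize}
The edge sets of these graphs are denoted by $\Eopt$ and $\Eres$. The methods are called {\bf equivalent} if $\Eopt=\Eres$. When $\lambda$ lies between the $k^{\text{th}}$ and $(k+1)^{\text{th}}$ largest magnitudes above the diagonal of $\Sigma$, the graph $\G$ keeps the $k$ largest, as in~\cite{FS}. We do not need these magnitudes to be distinct.

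\begin{definition}
The {\bf residue} $\res$ has entries $\Sigma_{ij}-\lambda\,\sign(\Sigma_{ij})$ on $\Eres$ and zeros elsewhere. With $D$ the diagonal part of $\Sigma$, put
\[
M=I_d+D^{-1/2}\res D^{-1/2},\qquad \alpha=\|M\|_{\max},\qquad
\gamma=\min_{i\ne j,\ |\Sigma_{ij}|\le\lambda}\frac{\lambda-|\Sigma_{ij}|}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}.
\]
\end{definition}

Note that $\supp(M)=\G$. Also $\alpha<1$, because $|\Sigma_{ij}|\le\sqrt{\Sigma_{ii}\Sigma_{jj}}$ and $\lambda>0$.

\section{Main Results}\label{sec:main}

\subsection{Equivalence of GL and Thresholding}

The main theorem is stated with the following notions from~\cite{FS}.

\begin{definition}\label{def:cons}
An {\bf inverse-consistent complement} of $H\in\mathbb S^d$ is a matrix $N$ such that $H+N$ is a positive-definite completion of $H$ and $\supp((H+N)^{-1})\subseteq\supp(H)$. The matrix $H$ is {\bf sign-consistent} if it has such a complement and, on each edge of $\supp(H)$, the entries of $H$ and $(H+N)^{-1}$ are nonzero and of opposite signs.
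\end{definition}

\begin{definition}
The number $\beta(\G,\alpha)$ is the supremum of $\|N\|_{\max}$ over the inverse-consistent complements $N$ of all matrices $H$ with unit diagonal, $\supp(H)=\G$ and $\|H\|_{\max}\le\alpha$.
\end{definition}

\begin{theorem}\label{thm:equiv}
Suppose that the following hold:
\begin{itemize}
\item {\bf Condition 1-i:} $M$ has a positive-definite completion.
\item {\bf Condition 1-ii:} $M$ is sign-consistent, with complement $N$.
\item {\bf Condition 1-iii:} $\beta(\G,\alpha)\le\gamma$.
\end{itemize}
Then $D^{-1/2}(M+N)^{-1}D^{-1/2}$ is the unique solution of the GL, and the GL and thresholding are equivalent. The same is true if Condition~(1-iii) is weakened to $\|N\|_{\max}\le\gamma$.
\end{theorem}

\noindent{\bf Proof:}
Condition~(1-iii) gives $\|N\|_{\max}\le\gamma$ by the definition of $\beta$. Put $W=D^{1/2}(M+N)D^{1/2}\succ0$ and $Z=W-\Sigma$. Then
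\begin{equation}\label{eq:Z}
Z_{ii}=0,\qquad Z_{ij}=-\lambda\,\sign(M_{ij})\ \text{ on }\Eres,\qquad |Z_{ij}|\le\lambda\ \text{ for all }i,j.
\end{equation}
Indeed, $W$ equals $D+\res$ on the diagonal and on $\Eres$, while $|Z_{ij}|\le\gamma\sqrt{\Sigma_{ii}\Sigma_{jj}}+|\Sigma_{ij}|\le\lambda$ at every other position. Substituting $\Sigma=W-Z$ in~\eqref{eq:GL} gives
\begin{equation}\label{eq:split}
f(S)=g_W(S)+\sum_{i\ne j}\big(\lambda|S_{ij}|-Z_{ij}S_{ij}\big).
\end{equation}
By~\eqref{eq:g}, the first term is minimized only at $S=W^{-1}$. By~\eqref{eq:Z}, the sum is nonnegative. It vanishes at $S=W^{-1}$, because Condition~(1-ii) says that $\sign((W^{-1})_{ij})=-\sign(M_{ij})$ for all $i\ne j$. Hence $W^{-1}$ is the unique minimizer of $f$, and its support graph is $\G$.\done

\begin{remark}\label{rem:comp}
Condition~(1-i) was not used, since Condition~(1-ii) implies it. Its role in~\cite{FS} is to ensure that a complement exists and is unique, which is a classical fact~\cite{Dempster72,Grone84}. The theorem does not depend on this fact. For completeness, it is proved at the end of the Appendix.
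\end{remark}

\subsection{Closed-form Solution: Acyclic Sparsity Graphs}

For $H\in\mathbb S^d$ with unit diagonal and $\|H\|_{\max}<1$, define $K(H)\in\mathbb S^d$ by
\[
K(H)_{ii}=1+\sum_{m\ne i}\frac{H_{im}^2}{1-H_{im}^2},\qquad K(H)_{im}=\frac{-H_{im}}{1-H_{im}^2}\quad(m\ne i).
\]
The {\bf weight} of a path in $\supp(H)$ is the product of the entries of $H$ along its edges. A path with no edges has weight $1$.

\begin{lemma}\label{lem:tree}
Let $\T$ be a tree contained in $\supp(H)$, rooted at a vertex $j$. Let $x_i$ be the weight of the path from $j$ to $i$ in $\T$, with $x_i=0$ if $i\notin\T$. Then, for every $i$,
\begin{equation}\label{eq:id}
\big(K(H)\mathbf x-\mathbf e_j\big)_i=\sum_{m}\frac{H_{im}^2x_i-H_{im}x_m}{1-H_{im}^2},
\end{equation}
where the sum is over the edges $(i,m)$ of $\supp(H)$ that are not in $\T$.

In particular, if $\supp(H)$ is acyclic, then $K(H)\succ0$, and $(K(H)^{-1})_{ij}$ is the weight of the path between $i$ and $j$, or zero if there is none.
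\end{lemma}

\noindent{\bf Proof:}
By definition, $(K(H)\mathbf x)_i$ is $x_i$ plus the sum in~\eqref{eq:id} taken over all neighbors $m$ of $i$. A child $m$ of $i$ has $x_m=H_{im}x_i$ and contributes $0$. The parent $m$ of $i$ has $x_i=H_{im}x_m$ and contributes $-x_i$. A vertex with no parent is either $j$ or outside $\T$, so that $x_i=(\mathbf e_j)_i$. This proves~\eqref{eq:id}.

If $\supp(H)$ is acyclic, take $\T$ to be the whole component of $j$. The right side of~\eqref{eq:id} is zero for every $j$, which gives the inverse. The same applies to $I_d+t(H-I_d)$ for $0\le t\le1$. The symmetric matrices $K(I_d+t(H-I_d))$ therefore move continuously from $I_d$ to $K(H)$ without becoming singular, so $K(H)\succ0$.\done

For a set of edges $\mathcal E\subseteq\Eres$, the closed-form matrix of~\cite{FS} is
\begin{equation}\label{eq:A}
A(\mathcal E)_{ij}=
\begin{cases}
\dfrac1{\Sigma_{ii}}\Bigg(1+\displaystyle\sum_{m:\,(i,m)\in\mathcal E}\frac{(\res_{im})^2}{\Sigma_{ii}\Sigma_{mm}-(\res_{im})^2}\Bigg)&\text{if } i=j,\\[4mm]
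\dfrac{-\res_{ij}}{\Sigma_{ii}\Sigma_{jj}-(\res_{ij})^2}&\text{if }(i,j)\in\mathcal E,\\[3mm]
0&\text{otherwise.}
\end{cases}
\end{equation}
This equals $D^{-1/2}K(H)D^{-1/2}$, where $H$ agrees with $M$ on the diagonal and on $\mathcal E$ and is zero elsewhere. We abbreviate $A=A(\Eres)=D^{-1/2}K(M)D^{-1/2}$.

\begin{theorem}\label{thm:post}
If a solution $\Sopt$ of the GL has an acyclic support graph, then $\Eopt\subseteq\Eres$ and $\Sopt=A(\Eopt)$.
\end{theorem}

The hypothesis above concerns the unknown solution. Those of the next theorem involve only the data.

\begin{theorem}\label{thm:tree}
If $\G$ is acyclic and $\alpha^2\le\gamma$, then $A$ is the unique solution of the GL and $\Eopt=\Eres$.
\end{theorem}

In~\cite{FS}, each of these theorems has an additional positive-definiteness hypothesis. For Theorem~\ref{thm:tree} it is $M\succ0$. Lemma~\ref{lem:tree} makes both hypotheses unnecessary.

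\subsection{Approximate Closed-form Solution: Sparse Graphs}

When $\G$ has cycles, the quality of $A$ is measured in~\cite{FS} as follows.\footnote{The diagonal sum in the approximate formula of~\cite{FS} is printed with $\Eopt$. The proof there uses $\Eres$, as we do.}

\begin{definition}\label{def:kkt}
The matrix $A$ satisfies the {\bf $\epsilon$-relaxed KKT conditions} if there is a $d\times d$ matrix $B$ such that all entries of $AB-I_d$ are at most $\epsilon$ in magnitude, $B_{ii}=\Sigma_{ii}$ for all $i$, and, for $i\neq j$,
\begin{equation}\label{eq:kkt}
|B_{ij}-\Sigma_{ij}-\lambda\,\sign(A_{ij})|\le\epsilon\ \text{ if }A_{ij}\ne0,\qquad
|B_{ij}-\Sigma_{ij}|\le\lambda+\epsilon\ \text{ if }A_{ij}=0.
\end{equation}
\end{definition}

Let $c$ be the girth of $\G$, that is, the length of its shortest cycle. Let $\Delta$ be its maximum degree and $P$ the largest number of simple paths between two of its vertices. Write $\Sigma_{\max}$ and $\Sigma_{\min}$ for the largest and smallest diagonal entries of $\Sigma$.

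\begin{theorem}\label{thm:approx}
If $\alpha^2\le\gamma$, then $A$ satisfies the $\epsilon$-relaxed KKT conditions, with $\epsilon=0$ if $\G$ is acyclic and otherwise with
\begin{equation}\label{eq:eps}
\epsilon=\sqrt{\frac{\Sigma_{\max}}{\Sigma_{\min}}}\cdot\frac{\Delta+\min\{\Delta,P\}-2}{1-\alpha^2}\cdot\alpha^{\lceil c/2\rceil}.
\end{equation}
\end{theorem}

The corresponding theorem of~\cite{FS} also assumes that $M\succ0$ and that $\G$ has an edge. Its tolerance is
\begin{equation}\label{eq:old}
\epsilon'=\max\Bigg\{\Sigma_{\max},\sqrt{\frac{\Sigma_{\max}}{\Sigma_{\min}}}\Bigg\}\,\delta\,(P-1)\,\alpha^{\lceil c/2\rceil},\qquad
\delta=1+\frac{\Delta\alpha^2}{1-\alpha^2}+\frac{\Delta-1}{1-\alpha^2}.
\end{equation}
The two tolerances compare as follows.
\begin{itemize}
\item We always have $\epsilon\le\epsilon'$, so Theorem~\ref{thm:approx} contains the original statement. Both are zero for acyclic graphs. Otherwise $\Delta,P\ge2$, and $(\Delta-1)(P-2)\ge0$ gives $\Delta+P-2\le\Delta(P-1)$. It remains to note that $(1-\alpha^2)\delta=\Delta+(\Delta-1)\alpha^2\ge\Delta$.
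\item The numerator $\Delta+\min\{\Delta,P\}-2$ is less than $2\Delta$. Hence $\epsilon$ decays exponentially in the girth uniformly in the dimension, when $\Delta$, $\alpha$ and $\Sigma_{\max}/\Sigma_{\min}$ are fixed.
\end{itemize}

\section{Numerical Results}\label{sec:num}

The two examples below are computed by hand and play no part in the proofs.

\subsection{Case Study on a Star}

Consider a star with $q\geq 25$ leaves. Let $\Sigma$ have unit diagonal, entries $0.5$ between the center and a leaf, and entries $0.25$ between two leaves. This matrix is positive-definite by Lemma~\ref{lem:tree}. For $\lambda=0.3$, the graph $\G$ is the star, $\alpha=0.2$ and $\gamma=0.05\geq\alpha^2$. The smallest eigenvalue of $M$ is $1-0.2\sqrt q\le0$, so the hypothesis $M\succ0$ fails. Theorem~\ref{thm:tree} still applies. The solution has diagonal entries $1+q/24$ at the center and $25/24$ at the leaves, and entries $-5/24$ on the edges.

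\subsection{Case Study on a Chain of Cycles}

Place $20$ hexagons in a row and join consecutive ones by an edge, entering and leaving each hexagon at opposite vertices. Let $\Sigma$ have unit diagonal, entries $0.3$ on the edges and zeros elsewhere, so that it is diagonally dominant. For $\lambda=0.2$ we have $\alpha=0.1$, $\gamma=0.2$, $c=6$, $\Delta=3$ and $P=2^{20}$. The tolerance~\eqref{eq:old} exceeds $3000$ and roughly doubles with each added hexagon. The tolerance~\eqref{eq:eps} is below $0.0041$ for any number of hexagons.

\section{Conclusions}\label{sec:con}

The equivalence of the GL and thresholding follows from the splitting~\eqref{eq:split}, whose two terms are minimized at the same matrix. The closed-form solutions follow from the identity~\eqref{eq:id}, which shows that only the edges outside a chosen tree cause an error. An acyclic component has no such edges, and in a general graph they can be kept about half the girth away from the root. These two observations recover Theorems~1--4 of~\cite{FS} with fewer hypotheses and a smaller error bound. The other results of that paper, such as its estimate of $\beta$ for general graphs and its perturbation bound, are not needed for these theorems and were not revisited.

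\appendix
\section*{Appendix}

\noindent{\bf Proof of Theorem~\ref{thm:post}}\quad
Put $W=(\Sopt)^{-1}$. At $\Sopt$, the function $f$ is differentiable in the diagonal entries and in the nonzero off-diagonal entries. These derivatives vanish, so
\begin{equation}\label{eq:stat}
W_{ii}=\Sigma_{ii},\qquad W_{ij}=\Sigma_{ij}+\lambda\,\sign(\Sopt_{ij})\ \text{ on }\Eopt.
\end{equation}
Let $H$ agree with $D^{-1/2}WD^{-1/2}$ on the diagonal and on $\Eopt$, and be zero elsewhere. It has unit diagonal and acyclic support, and $\|H\|_{\max}<1$ because $W\succ0$. By Lemma~\ref{lem:tree}, the matrix $V=D^{1/2}K(H)^{-1}D^{1/2}$ is positive-definite and agrees with $W$ on the diagonal and on $\Eopt$. (If $H_{ij}=0$ on an edge of $\Eopt$, then no path of $\supp(H)$ joins $i$ and $j$, and both entries are zero.)

Thus $g_V=g_W$ on the positive-definite matrices whose support lies in $\Eopt$. This set contains both $V^{-1}$ and $W^{-1}$, so~\eqref{eq:g} forces
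\[
\Sopt=W^{-1}=V^{-1}=D^{-1/2}K(H)D^{-1/2}.
\]
In particular, $\sign(\Sopt_{ij})=-\sign(W_{ij})$ on $\Eopt$, and~\eqref{eq:stat} becomes $\Sigma_{ij}=W_{ij}+\lambda\,\sign(W_{ij})$ with $W_{ij}\neq0$. Hence $|\Sigma_{ij}|>\lambda$ and $W_{ij}=\res_{ij}$ on $\Eopt$. These two facts give $\Eopt\subseteq\Eres$ and $\Sopt=A(\Eopt)$.\done

\noindent{\bf Proof of Theorem~\ref{thm:tree}}\quad
By Lemma~\ref{lem:tree}, $K(M)^{-1}$ is a positive-definite completion of $M$. Since $\sign(K(M)_{ij})=-\sign(M_{ij})$ for $i\ne j$, the matrix $M$ is sign-consistent with complement $N=K(M)^{-1}-M$. Each nonzero entry of $N$ is the weight of a path with at least two edges, so $\|N\|_{\max}\le\alpha^2\le\gamma$. Now apply Theorem~\ref{thm:equiv}.\done

\noindent{\bf Proof of Theorem~\ref{thm:approx}}\quad
Put $h=\lceil c/2\rceil\ge2$, with $h=\infty$ if $\G$ is acyclic. For each $j$, let $\T_j$ be a breadth-first search tree of $\G$ rooted at $j$ and stopped at depth $h-1$. Let the $j^{\text{th}}$ column of $C$ be the vector $\mathbf x$ of Lemma~\ref{lem:tree} for $H=M$ and $\T=\T_j$. Set $B=D^{1/2}CD^{1/2}$.

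The matrix $C$ agrees with $M$ on the diagonal and on $\Eres$, and its other entries are at most $\alpha^2\le\gamma$ in magnitude. As in the proof of Theorem~\ref{thm:equiv}, $Z=B-\Sigma$ therefore satisfies~\eqref{eq:Z}. Since $\sign(A_{ij})=-\sign(M_{ij})$ for $i\neq j$, we get $B_{ii}=\Sigma_{ii}$, and~\eqref{eq:kkt} holds with no error. Moreover,
\[
(AB-I_d)_{ij}=\sqrt{\Sigma_{jj}/\Sigma_{ii}}\ \big(K(M)C-I_d\big)_{ij},
\]
so it remains to bound the right side of~\eqref{eq:id} for $\T=\T_j$. It is zero if $\G$ is acyclic. Assume that $\G$ has a cycle, so that $\Delta,P\geq2$.

Every edge at a vertex of depth at most $h-2$ belongs to $\T_j$. Otherwise, since its other end is in $\T_j$, it would close a cycle of length at most $(h-2)+(h-1)+1<c$. So each end of a non-tree edge $(i,m)$ is either at depth $h-1$ or outside $\T_j$, and $|x_i|,|x_m|\le\alpha^{h-1}$. The edge contributes to~\eqref{eq:id} one term in $x_i$ and one in $x_m$, each at most $\alpha^h/(1-\alpha^2)$ in magnitude. We count the nonzero terms.
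\begin{itemize}
\item If $i\notin\T_j$, then $x_i=0$, which leaves at most $\Delta$ terms.
\item If $i$ is at depth $h-1$, then one of its edges leads to its parent, so there are at most $\Delta-1$ terms in $x_i$. A nonzero term in $x_m$ has $m$ at depth $h-1$. The edge $(i,m)$ followed by the tree path from $m$ is then a simple path from $i$ to $j$. These paths and the tree path from $i$ all start with different edges, so there are at most $\min\{\Delta,P\}-1$ such terms.
\end{itemize}
In both cases there are at most $\Delta+\min\{\Delta,P\}-2$ nonzero terms, which gives~\eqref{eq:eps}.\done

\noindent{\bf Proof of the fact in Remark~\ref{rem:comp}}\quad
Let $H$ have a positive-definite completion. Its positive-semidefinite completions form a compact set, on which the determinant is maximized at some $C\succ0$. Differentiating $\log\det$ in the free entries shows that $C^{-1}$ vanishes at those positions, so $C-H$ is a complement. If $C'-H$ is another one, then $g_C=g_{C'}$ on the positive-definite matrices with support in $\supp(H)$. This set contains the inverses of both $C$ and $C'$, so $C=C'$ by~\eqref{eq:g}.\done

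\end{document}
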